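\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{Sublinear-Time Variance Estimation for the LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of an $n\times p$ design matrix, $n\le p$, must be read to estimate the noise variance in $s$-sparse linear regression. Suppose that the design has the Restricted Isometry Property (RIP) at the level of a Gaussian matrix, and that the signal-to-noise ratio is bounded. We give an estimator that attains the rate $n^{-1/2}+s\log(p)/n$ of the scaled LASSO in time $O(pn^{3/4}\log^2p)$, without knowing $s$. We also determine, up to logarithmic factors, the whole tradeoff between accuracy and entries read above this rate. The lower bounds hold for all adaptive algorithms. When $s=n^\alpha$ with $\alpha<1$ and $p$ is polynomial in $n$, the LASSO rate costs $pn^{e(\alpha)}$ entries up to logarithms, where $e(\alpha)\in[1/2,3/4]$ has four linear pieces. Estimating the coefficients at their LASSO rate costs $np$ entries up to logarithms.
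\end{abstract}

\section{Introduction}

The penalty of the LASSO \cite{Tib} should be proportional to the noise level \cite{BRT}, which is rarely known. The square-root and scaled LASSO \cite{BCW,SZ} estimate the noise variance $\sigma^2$ with relative error of order
\[
r:=\frac1{\sqrt n}+\frac{s\log p}{n},
\]
where $n$ is the sample size, $p$ the dimension and $s$ the sparsity. For Gaussian designs this rate is minimax optimal when $s$ is polynomially smaller than $\sqrt p$ \cite{VG}. These methods obtain the variance by solving the regression problem.

Kennedy and Ward \cite{KW} sought an estimator that is cheaper than the LASSO and, unlike the method of moments \cite{Dic}, needs only a deterministic assumption on the design $X$. Their greedy estimator averages the squared correlations between the columns and the response over windows, and discards the larger half of the windows. Under the RIP, its error is of order $\sigma^2/\log p$ plus a bias that depends on the signal. It still takes $np$ operations, the same order as a gradient step for the LASSO. This leaves two questions. Is the variance substantially cheaper to estimate than the coefficients? If so, must the speed be paid for in accuracy?

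Two other lines of work are close. For random designs, the quality of the best linear fit can be estimated to fixed accuracy from fewer \emph{rows} than are needed to find the fit \cite{Dic,KV,CDS}. Discarding rows cannot preserve an error of $n^{-1/2}$, however. Regression with limited attribute observation counts \emph{entries} \cite{CSS,HK,CdW}, but its goal is to find a good predictor. We know of no earlier variance estimator that attains the rate $r$ for all $s$ from a vanishing fraction of the entries.

\subsection{Our Contribution}

Suppose that $n\le p$, that the signal-to-noise ratio (SNR) is bounded, and that the RIP level is of order $\sqrt{s\log(p)/n}$, as it is for a Gaussian matrix. We prove the following.
\begin{itemize}
\item The rate $r$ is attained, up to a constant, in time $O(pn^{3/4}\log^2p)$ (Corollary \ref{cor:rate}). The estimator needs no bound on the entries of $X$ and no knowledge of $s$.
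\item We find the best accuracy for every budget. With $kp$ entries, $1\le k\le n$, the optimal error is
\begin{equation}\label{eq:psi}
\psi(k):=\underbrace{\frac{\sqrt{k\wedge s}}{k}}_{\psi_1(k)}
+\underbrace{\sqrt{\frac sn}\Big(1\wedge\frac{\sqrt s}{k}\Big)\mathbf 1\{k\le\sqrt n\}}_{\psi_2(k)},
\end{equation}
up to an additive $O(r)$ and up to logarithmic factors in the error and the budget (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound allows adaptive reading and unlimited computation.
\item Let $s=n^\alpha$ with $\alpha<1$, and let $p$ be polynomial in $n$. Up to logarithms, both the time and the number of entries needed to reach the rate $r$ equal $pn^{e(\alpha)}$, where
\[
\begin{array}{c|cccc}
\alpha&[0,\frac12]&[\frac12,\frac23]&[\frac23,\frac34]&[\frac34,1)\\[2pt]\hline
e(\alpha)&(1+\alpha)/2&1-\alpha/2&2-2\alpha&1/2
\end{array}
\]
For estimating the coefficients at the LASSO rate, the exponent is $1$ (Proposition \ref{prop:reg}).
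\end{itemize}
The upper bound itself holds at any RIP level up to $1/2$. Corollary \ref{cor:snr} extends it to large SNR at an additional cost.

The algorithm combines known sampling tools: length-squared estimation of inner products \cite{CHW}, precision sampling \cite{AKO,IW}, and inverse probability weighting \cite{HT}. The lower bounds start from the idea of hiding the relevant columns \cite{CSS,CdW}. The bound for $\psi_2$ also uses a low-rank change of the design covariance, in the spirit of \cite{CG}, and a form of the Gaussian distinguishing bound of Aaronson and Ambainis \cite{AA}.

\subsection{Notation}

We write $x_j$ for the $j$th column of $X$, $X_D$ for the columns indexed by $D$, and $\Omega_v$ for the support of $v$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letter $C$ stands for absolute constants, which may change from line to line.

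\section{Problem Statement}

We observe
\[
y=X\beta+\eta,\qquad \eta\sim\N(0,\sigma^2I_n),\quad\sigma>0,
\]
where $X\in\R^{n\times p}$ is fixed and $\beta$ has at most $s$ nonzero entries. The matrix $X$ has the RIP of order $s'$ and level $\delta$ if $\|X_D^TX_D-I\|\le\delta$ whenever $|D|\le s'$. The total variance is
\[
V:=\sigma^2+\|X\beta\|^2/n,
\]
so bounded SNR means $V=O(\sigma^2)$. Throughout the paper we assume
\[
n\le p,\qquad s\log p\le c_0n,\qquad p\ge p_0,
\]
for a small absolute constant $c_0$ and a large absolute constant $p_0$. A matrix with independent $\N(0,1/n)$ entries then has, with high probability, the RIP of order $4s$ and level
\[
\delta_*:=10\sqrt{s\log(p)/n}.
\]

An algorithm is given $y$, and may be given $s$ and $\delta$. It reads entries of $X$ one at a time, choosing each in light of the previous answers. There is no preprocessing of $X$. Reading an entry, performing an arithmetic operation and drawing a uniform random number each take unit time.

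\section{Sublinear Variance Estimation -- The Orthonormal Case}

Suppose first that $X$ is an orthonormal $p\times p$ matrix, stored as a dense array. Then $\tilde y:=X^Ty$ is $\beta$ plus white noise. Define
\[
\bar\beta_j:=\tilde y_j\mathbf 1\{|\tilde y_j|>\lambda\}.
\]
For a suitable threshold $\lambda$, the residual $\|y-X\bar\beta\|^2=\|y\|^2-\|\bar\beta\|^2$ is close to $n\sigma^2$. We cannot afford to compute $\bar\beta$, but we only need its norm. For this it is enough to draw a set $\mathcal J$ that contains each $j$ independently with probability
\[
\pi_j:=1\wedge\frac{k\bar\beta_j^2}{\|y\|^2}.
\]
Algorithm \ref{alg:sample} draws this set without knowing the $\pi_j$. Each column receives a random threshold, and is inspected on windows of rows just long enough to compare $|\tilde y_j|$ with that threshold. Most windows are short. A few are long, and these account for the small coefficients.

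\begin{algorithm}[ht]
\caption{Column Sampling with Random Window Lengths}\label{alg:sample}
\begin{algorithmic}[1]
\State Draw independent $U_1,\dots,U_p$, uniform on $(0,1)$. Set $\theta_j=\lambda\vee\big(\|y\|\sqrt{U_j/k}\big)$ and $L_j=\lceil128\|y\|^2/\theta_j^2\rceil$.
\State A window for column $j$ consists of $L_j$ rows $i$, drawn independently with probabilities $y_i^2/\|y\|^2$. Its estimator is the average of $\|y\|^2X_{ij}/y_i$ over these rows. Let $\hat y_j$ be the median of $\lceil24\log p\rceil$ independent window estimators.
\State If $|\hat y_j|>3\theta_j/4$, read column $j$ and compute $\tilde y_j$. Put $j$ in $\mathcal J$ if moreover $|\tilde y_j|>\theta_j$.
\end{algorithmic}
\end{algorithm}

The estimator is $\frac1n\big(\|y\|^2-\sum_{j\in\mathcal J}\tilde y_j^2/\pi_j\big)$. By the case $\delta=0$ of Theorem \ref{thm:upper} below, its error is at most $CV(\psi_1(k)+r)$ with probability at least $0.95$.

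\section{Sublinear Variance Estimation -- RIP Design Matrix}

For a general design the residual contains cross terms:
\begin{equation}\label{eq:resid}
\|y-X\bar\beta\|^2=\|y\|^2-S_1+S_2,\qquad
S_1=\sum_j(2-\|x_j\|^2)\bar\beta_j^2,\quad
S_2=\sum_{j\ne j'}\bar\beta_j\bar\beta_{j'}\langle x_j,x_{j'}\rangle.
\end{equation}
Ignoring $S_2$ causes a relative bias of order $\delta$. Once $k\ge\sqrt s$, the sample contains enough pairs of columns to estimate $S_2$, and the bias drops to order $\delta^2$.

\begin{algorithm}[ht]
\caption{Sublinear Variance Estimator}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg:sample} with $\lambda=\|y\|\big(4\delta/\sqrt s+10\sqrt{\log(p)/n}\big)$. Abort if it takes more than $Ckp\log^2p$ steps.
\State Compute $\widehat S_1=\sum_{j\in\mathcal J}(2-\|x_j\|^2)\tilde y_j^2/\pi_j$.
\State Compute $\widehat S_2=\big\|\sum_{j\in\mathcal J}\tilde y_jx_j/\pi_j\big\|^2-\sum_{j\in\mathcal J}\|\tilde y_jx_j/\pi_j\|^2$.
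\State Return $\widehat\sigma^2=\big(\|y\|^2-\widehat S_1+\mathbf 1\{k\ge\sqrt s\}\widehat S_2\big)/n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $X$ have the RIP of order $2s$ and level $\delta\le1/2$, let $\beta$ be $s$-sparse, and let $1\le k\le n$. Algorithm \ref{alg:main} runs in time $O(kp\log^2p)$, and with probability at least $0.95$,
\[
|\widehat\sigma^2-\sigma^2|\le CV\left(\frac{\sqrt{k\wedge s}}{k}+\delta\Big(1\wedge\frac{\sqrt s}{k}\Big)+\delta^2+r\right).
\]
\end{theorem}

At bounded SNR, with $\delta\to0$ and $r\to0$, this bound on the relative error tends to zero however slowly $k$ grows. So time nearly linear in $p$ already gives a vanishing error. To reach the LASSO rate, set
\[
k_*:=\begin{cases}
\sqrt{sn},&s\le n^{1/2},\\
n/\sqrt s,&n^{1/2}\le s\le n^{2/3},\\
n^2/s^2,&n^{2/3}\le s\le n^{3/4},\\
\sqrt n,&n^{3/4}\le s.
\end{cases}
\]

\begin{corollary}\label{cor:rate}
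Let $X$ have the RIP of order $2s$ and level $\delta_*$, and let $\beta$ be $s$-sparse. If $k_*\le k\le n$, then $|\widehat\sigma^2-\sigma^2|\le CVr$ with probability at least $0.95$. The choice $k=n^{3/4}$ is valid for every $s$, and with it the algorithm does not depend on $s$.
\end{corollary}

At large SNR we first subtract a rough estimate of the signal.

\begin{corollary}\label{cor:snr}
Let $X$ have the RIP of order $4s$ and level $\delta_*$, and let $\beta$ be $s$-sparse. Suppose we are given $s$ and a number $R\in[2,2^p]$ with $V\le R\sigma^2$. Then an estimate with $|\widehat\sigma^2-\sigma^2|\le C\sigma^2r$ can be computed, with probability at least $0.9$, in time $O(k_*p\log^2p+sp\log p\log R)$.
\end{corollary}

\section{Optimality}

Let $\mathcal C$ be the class of triples $(X,\beta,\sigma)$ in which $X$ has the RIP of order $4s$ and level $\delta_*$, $\beta$ is $s$-sparse, and $V\le2\sigma^2$. Define $\err(k)$ as the infimum of all $\epsilon$ for which some algorithm that reads at most $kp$ entries satisfies
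\[
\P\big[|\widehat\sigma^2-\sigma^2|\le\epsilon\sigma^2\big]\ge0.9\qquad\text{for every triple in }\mathcal C.
\]
Theorem \ref{thm:upper} gives $\err(Ck\log^2p)\le C\big(\sqrt{\log p}\,\psi(k)+r\big)$, with $\psi$ as in \eqref{eq:psi}. Both terms of $\psi$ are necessary.

\begin{theorem}\label{thm:lower}
For every $1\le k\le n$,
\[
\err(k)\ge\frac{\psi(k)}{\log^{20}p}.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
If $n\ge s\log^{88}p$, then $\err(k_*/\log^{44}p)\ge\frac12r\log p$. Thus the budget $k_*$ in Corollary \ref{cor:rate} is optimal up to logarithmic factors.
\end{corollary}

The term $\psi_1$ is the error made in extrapolating from the relevant columns that were found to those that were not. The term $\psi_2$ reflects correlations among the relevant columns that are too weak to violate the RIP. The main difficulty is that these columns are dependent given $y$. For $\psi_1$ we handle this by a change of variables that depends on the entries read. For $\psi_2$ we move the dependence that matters into an auxiliary $s\times s$ matrix, which can be disclosed at no cost.

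For comparison, the LASSO estimates the coefficients on $\mathcal C$ with $\|\widehat\beta-\beta\|^2=O(\sigma^2s\log p)$ \cite{BRT}. The next bound is of the kind proved in \cite{CSS,CdW}. It shows that this accuracy needs $\Omega(np/\log^8p)$ entries when $s=o(n/\log^8p)$.

\begin{proposition}\label{prop:reg}
Let $1\le k\le n$. For every estimator $\widehat\beta$ that reads at most $kp$ entries, there is a triple in $\mathcal C$ on which, with probability at least $1/4$,
\[
\|\widehat\beta-\beta\|^2\ge\frac{\sigma^2sn}{8(k\vee s)\log^7p}.
\]
\end{proposition}

\begin{remark}
{\bf Random designs.} The proof for $\psi_1$ uses only an i.i.d.\ Gaussian design, independent of $\beta$. In that model the term $\psi_2$ is absent. Indeed, $\sum_{j\ne j'}\beta_j\beta_{j'}\langle x_j,x_{j'}\rangle$ has mean zero and variance at most $2\|\beta\|^4/n$. By \eqref{eq:onestep} and the RIP, it differs from $S_2$ by $O(nVr)$. So $\widehat S_2$ can be omitted, and the error is $O(V(\psi_1(k)+r))$.
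\end{remark}

\section{Future Work}

We have not optimized constants or powers of $\log p$, and we make no claim about running times at practical sizes. Three questions remain.
\begin{itemize}
\item For polynomially bounded $R$ and $s\le n^{2/3}$, Corollary \ref{cor:snr} matches Corollary \ref{cor:lower} up to logarithms, because $s\le k_*$. We have not shown that its term $sp$ is necessary when $s>n^{2/3}$.
\item Our bounds match at the Gaussian RIP level. The tradeoff at much larger levels, or under a restricted eigenvalue condition, is not settled here.
\item When $s\gg\sqrt p$, errors below $r$ are possible for Gaussian designs \cite{Dic,VG}. Their cost in entries is not determined here.
\end{itemize}

\appendix

\section{Proof Ingredients}

\begin{proposition}[Chapter 5 of \cite{BLM}; Corollary 5.35 in \cite{Ver}]\label{prop:conc}
If $\Phi$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\E e^{x(\Phi-\E\Phi)}\le e^{x^2K^2/2}$ for all real $x$. The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
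\end{proposition}

\begin{proposition}\label{prop:mart}
Let $M_1,\dots,M_n$ start at zero. At each of finitely many steps, at most one of them moves, by a conditionally centered Gaussian increment. The index and the variance of the increment are determined by the past. Let $v_i$ be the sum of the variances for $M_i$, and suppose $v_i\le\bar v$ always.
\begin{enumerate}
\item[(i)] The probability that $|M_i|$ ever exceeds $x$ is at most $2e^{-x^2/(2\bar v)}$.
\item[(ii)] With probability at least $1-e^{-x}$, the final values satisfy $\sum_iM_i^2\le2\sum_iv_i+4\bar vx$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $g\in\R^n$, the process $\exp\sum_i(g_iM_i-g_i^2v_i/2)$ is a martingale with mean one. Doob's inequality gives (i). For (ii), integrate over $g\sim\N(0,I/\bar v)$, as in \cite{PKL}, to get
\[
\E\prod_i(1+v_i/\bar v)^{-1/2}\exp\frac{M_i^2}{2(\bar v+v_i)}=1.
\]
The product is at least $\exp\sum_i\big(M_i^2/(4\bar v)-v_i/(2\bar v)\big)$. Apply Markov's inequality.
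\end{proof}

\begin{proposition}\label{prop:window}
Let $\|x_j\|^2\le3/2$ and $\theta_j>0$. With $L_j=\lceil128\|y\|^2/\theta_j^2\rceil$, step 2 of Algorithm \ref{alg:sample} gives $|\hat y_j-\tilde y_j|\le\theta_j/4$ with probability at least $1-p^{-3}$.
\end{proposition}

\begin{proof}
One draw has mean $\tilde y_j$ and second moment at most $\|y\|^2\|x_j\|^2$. By Chebyshev's inequality, a window estimator errs by more than $\theta_j/4$ with probability below $1/4$. Hoeffding's inequality gives the claim for the median.
\end{proof}

The last ingredient is a version, for noisy queries, of the Gaussian distinguishing bound in \cite{AA}.

\begin{proposition}\label{prop:gauss}
Let $\Gamma=I+\Delta$ be a positive definite $s\times s$ matrix with $\max|\Delta_{bb'}|\le s^{-1/2}$. An adaptive procedure observes coordinates of $v\in\R^s$, either exactly or with independent Gaussian noise. Let $\varpi_b\in[0,\infty]$ be the sum of the inverse noise variances used on coordinate $b$, and let $d_b=\varpi_b/(1+\varpi_b)\in[0,1]$. Suppose that $\sum_bd_b\le K\le\sqrt s/2$ always. Then the laws of the observations under $v\sim\N(0,I)$ and $v\sim\N(0,\Gamma)$ satisfy
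\[
\mathrm{KL}(P_I\,\|\,P_\Gamma)\le CK^2\log(2s)/s.
\]
\end{proposition}

\begin{proof}
Under $P_I$, the posterior of $v$ has independent coordinates $\N(\hat v_b,1-d_b)$. Each observation moves one $\hat v_b$ by a centered Gaussian increment whose variance is the increase in $d_b$. Hence
\[
\E\,\hat v^T\Delta\hat v=\E\sum_b\Delta_{bb}d_b,\qquad \E\max_b(\Delta\hat v)_b^2\le CK\log(2s)/s.
\]
The second bound is Proposition \ref{prop:mart}(i), applied to each $(\Delta\hat v)_b$ with $\bar v=K/s$.

Restrict to the coordinates with $d_b>0$. Put $D=\operatorname{diag}(d_b)$, $z=D^{-1/2}\hat v$ and $A=D^{1/2}\Delta D^{1/2}$. Then $\|A\|_F\le K/\sqrt s\le1/2$. For a fixed sequence of queries, $z$ is sufficient, with law $\N(0,I)$ or $\N(0,I+A)$. Adaptivity does not change the formula for a likelihood ratio. Therefore
\begin{align*}
\log\frac{dP_I}{dP_\Gamma}
&=\tfrac12\log\det(I+A)-\tfrac12z^TAz+\tfrac12z^TA(I+A)^{-1}Az\\
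&\le\tfrac12\sum_b\Delta_{bb}d_b-\tfrac12\hat v^T\Delta\hat v+\sum_bd_b(\Delta\hat v)_b^2.
\end{align*}
The first two terms cancel in expectation, and the last is at most $K\max_b(\Delta\hat v)_b^2$.
\end{proof}

\section{Proofs}

Throughout this appendix, $\ell:=\log p$.

\subsection{Proof of Theorem \ref{thm:upper}}

With probability at least $0.99$,
\begin{equation}\label{eq:noise}
\|X^T\eta\|_\infty\le3\sigma\sqrt\ell,\qquad\big|\|\eta\|^2/n-\sigma^2\big|\le20\sigma^2/\sqrt n.
\end{equation}
Fix such an $\eta$. The rest of the proof uses only the randomness of the algorithm, and is valid for every $s$-sparse $\beta$.

We have $\|\beta\|^2\le2nV$ and $|\langle X\beta,\eta\rangle|\le3\sigma\sqrt{s\ell}\,\|\beta\|$. Since $c_0$ is small, it follows that $nV/2\le\|y\|^2\le2nV$. Rescale so that $\|y\|=1$. Then $\|\beta\|\le2$ and $\|X^T\eta\|_\infty\le5\sqrt{\ell/n}$.

\paragraph{The thresholded residual.}
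Write $\tilde y=\beta+e+X^T\eta$, where $e=(X^TX-I)\beta$. Let
\[
D=\Omega_\beta\cup\{j:|\tilde y_j|>\lambda/2\}.
\]
Each $j\in D\setminus\Omega_\beta$ has $|e_j|>2\delta/\sqrt s$. By the RIP, the restriction of $e$ to any $s$ indices has norm at most $\delta\|\beta\|\le2\delta$. So there are fewer than $s$ such $j$, and $|D|\le2s$. Consequently $\|\bar\beta\|^2\le\|\tilde y_D\|^2\le3/2$, and
\begin{equation}\label{eq:onestep}
\|\bar\beta-\beta\|\le\sqrt{2s}\,\lambda+\|e_D\|+\sqrt{2s}\,\|X^T\eta\|_\infty\le C\big(\delta+\sqrt{s\ell/n}\big).
\end{equation}
As $\bar\beta-\beta$ is supported on $D$,
\begin{equation}\label{eq:bias}
\big|\|y-X\bar\beta\|^2-\|\eta\|^2\big|\le2\sqrt{2s}\,\|X^T\eta\|_\infty\|\bar\beta-\beta\|+\tfrac32\|\bar\beta-\beta\|^2\le C(\delta^2+s\ell/n).
\end{equation}

\paragraph{The sample and its cost.}
By Proposition \ref{prop:window}, with probability at least $1-p^{-2}$ every $\hat y_j$ is within $\theta_j/4$ of $\tilde y_j$. In that case
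\[
\mathcal J=\{j:|\tilde y_j|>\theta_j\}=\{j:U_j<\pi_j\}.
\]
Moreover, a column is then read in full only if $|\tilde y_j|>\theta_j/2$, which forces $j\in D$ and $U_j<4k\tilde y_j^2$. So the expected number of columns read in full is at most $6k+1$, and each costs $O(n)\le O(p)$.

Since $\lambda^{-2}\le n$, we have $\E L_j\le1+128\,\E[n\wedge(k/U_j)]\le Ck\ell$. After $O(n)$ preprocessing of $y$, the alias method draws a row in constant time. The expected time is therefore $O(kp\ell^2)$, and the algorithm aborts with probability at most $0.01$. Steps 2 and 3 of Algorithm \ref{alg:main} take time proportional to that already spent reading the columns in $\mathcal J$.

\paragraph{The sampling error.}
It remains to analyze $\widehat S_1$ and $\widehat S_2$ computed from the set $\{j:U_j<\pi_j\}$. The first is unbiased for $S_1$, and
\[
\operatorname{Var}\widehat S_1\le4\sum_{0<\pi_j<1}\frac{\bar\beta_j^4}{\pi_j}=\frac4k\sum_{0<\pi_j<1}\bar\beta_j^2\le\frac4k\Big(\frac32\wedge\frac{2s}k\Big)\le8\psi_1(k)^2.
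\]
Let $W$ be the off-diagonal part of $X_D^TX_D$. Then $\|W\|\le2\delta$ and $\|W\|_F^2\le2s\delta^2$. In particular $|S_2|=|\bar\beta^TW\bar\beta|\le3\delta$, which suffices when $k<\sqrt s$.

For $k\ge\sqrt s$, put $d_j=\bar\beta_j(\mathbf 1\{U_j<\pi_j\}/\pi_j-1)$, with $d_j=0$ if $\pi_j=0$. These variables are independent and centered, and $\E d_j^2\le1/k$. Since $\widehat S_2-S_2=2d^TW\bar\beta+d^TWd$,
\[
\E(\widehat S_2-S_2)^2\le\frac4k\|W\bar\beta\|^2+\frac2{k^2}\|W\|_F^2\le\frac{24\delta^2}k+\frac{4s\delta^2}{k^2}.
\]
Also $\delta/\sqrt k\le\delta^2+1/k\le\delta^2+\psi_1(k)$. Apply Chebyshev's inequality to $\widehat S_1$ and $\widehat S_2$, each with failure probability $0.01$. Combining this with \eqref{eq:resid}, \eqref{eq:noise}, \eqref{eq:bias} and $1/n\le2V$ proves the theorem. \qed

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:snr}}

In all four cases, $\sqrt n\le k_*\le n^{3/4}$ and $\psi_1(k_*)\le n^{-1/2}\vee(s/n)$. The function $\psi_1$ is decreasing, and $\delta_*\sqrt s/k+\delta_*^2\le Cr$ for $k\ge\sqrt n$. This gives the bound in Corollary \ref{cor:rate}. For $\delta=\delta_*$ the threshold is $\lambda=50\|y\|\sqrt{\ell/n}$, and $k=n^{3/4}$ always exceeds $\sqrt s$. So the algorithm does not use $s$.

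For Corollary \ref{cor:snr}, fix $\eta$ satisfying \eqref{eq:noise}, and note that $\delta_*\le1/8$. We run $\lceil\log_2R\rceil$ steps of iterative hard thresholding \cite{BD} with sampled gradients, starting from $\beta'=0$. Given an $s$-sparse $\beta'$, compute $y'=y-X\beta'$. By Proposition \ref{prop:window}, in time $O(sp\ell)$ we obtain $g$ with $\|g-X^Ty'\|_\infty\le\|y'\|/(16\sqrt s)$, except with probability $p^{-2}$.

The next iterate $\beta''$ keeps the $s$ entries of $\beta'+g$ that are largest in magnitude. With $D=\Omega_\beta\cup\Omega_{\beta''}$,
\begin{align*}
\|\beta''-\beta\|\le2\|(\beta'+g-\beta)_D\|
&\le2\delta_*\|\beta'-\beta\|+6\sigma\sqrt{2s\ell}+\tfrac{\sqrt2}8\|y'\|\\
&\le\tfrac12\|\beta'-\beta\|+C\sigma\sqrt n,
\end{align*}
where we used $\|y'\|\le\sqrt2\|\beta'-\beta\|+\|\eta\|$. Initially the error is at most $\sigma\sqrt{2nR}$, so the final iterate has error at most $C\sigma\sqrt n$.

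The final residual is thus a regression problem with the same noise, sparsity $2s$, and total variance at most $C\sigma^2$. The proof of Theorem \ref{thm:upper} applies to it with $k=k_*$, because that proof is valid for all sparse vectors once \eqref{eq:noise} holds. \qed

\subsection{The Hard Instances}\label{sec:hard}

From now on, $o(1)$ refers to $p\to\infty$, uniformly in all other parameters and in the algorithm. An event is \emph{overwhelming} if it fails with probability $O(p^{-10})$. We may assume that no entry is read twice.

For an integer $m\in[s,p^2]$, chosen later, set
\begin{equation}\label{eq:param}
a^2=\frac1{m\ell^5},\qquad\tau=\frac{a^2}{\ell^2},\qquad Q=ks\ell,\qquad f=\frac Qm.
\end{equation}
Let $w\in[-a,a]^s$ and $\kappa\in[0,1]$. Note that $\|w\|^2\le sa^2\le\ell^{-5}$. Independently for $i=1,\dots,n$, draw
\[
y_i\sim\N(0,1),\qquad\xi_i\mid y_i\sim\N(y_iw,\;I_s-\kappa ww^T).
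\]
Let $\xi$ be the $n\times s$ matrix with rows $\xi_i$. Fix $s$ disjoint blocks of $N=\lfloor p/s\rfloor$ columns. The matrix $\sqrt nX$ has column $b$ of $\xi$ at an independent, uniformly random position $J_b$ in block $b$. Its other entries are independent standard Gaussians.

The covariance of $\xi_i$ is $I+(1-\kappa)ww^T$. By Gaussian conditioning, $y$ given $(X,J)$ follows the regression model, with $\beta$ supported on $\{J_1,\dots,J_s\}$ and
\begin{equation}\label{eq:sigma}
\beta_{J_b}=\frac{\sqrt n\,w_b}{1+(1-\kappa)\|w\|^2},\qquad\sigma^2=1-\frac{\|w\|^2}{1+(1-\kappa)\|w\|^2}.
\end{equation}
We will always have $(1-\kappa)\|w\|^2\le\sqrt{s/n}$. Apply Proposition \ref{prop:conc} with $x^2=10s\ell$, and take a union bound over sets of $4s$ columns. This shows that $(X,\beta,\sigma)\in\mathcal C$ with probability $1-o(1)$.

Suppose that the entries of $\xi_i$ indexed by $A$ have been read. Put
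\[
t=\|w_A\|^2,\qquad T=\sum_{b\in A}w_b(\xi_{ib}-y_iw_b),\qquad\chi=\frac\kappa{1-\kappa t}.
\]
A further entry $\xi_{ib}$ of this row has conditional law
\begin{equation}\label{eq:seq}
\N\big(w_b(y_i-\chi T),\;1-\chi w_b^2\big).
\end{equation}
It follows that $T/(1-\kappa t)$ is a martingale with Gaussian increments of variance at most $2a^2$. Both facts remain true for $\kappa\in[0,2]$. By Proposition \ref{prop:mart}(i), for any given reading strategy the following event is overwhelming:
\begin{equation}\label{eq:good}
|y_i|\le\ell\ \text{ and }\ |T|\le1\quad\text{in every row, at all times.}
\end{equation}

\begin{lemma}\label{lem:hide}
Suppose that an algorithm reads at most $kp$ entries, of which $q_b$ are in column $J_b$. Then $\E\sum_b(q_b\wedge m)\le35ks$.
\end{lemma}

\begin{proof}
Fix $b$. Condition on $y$, the coins of the algorithm, all $J_{b'}$ with $b'\ne b$, and all columns outside block $b$. Then $J_b$ is uniform. By \eqref{eq:seq} with $A=\{1,\dots,s\}\setminus\{b\}$, the planted column has independent entries $\N(\mu_i,v)$ with $|1-v|\le2a^2$. By \eqref{eq:good}, the event $\max_i|\mu_i|\le2a\ell$ is overwhelming.

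For $j$ in block $b$, let $\Lambda_j$ be the likelihood ratio, planted against standard Gaussian, of the entries read so far in column $j$. The posterior probability of $J_b=j$ is $\Lambda_j/\sum_{j'}\Lambda_{j'}$. Call a column \emph{fresh} while fewer than $m$ of its entries have been read.

An entry $x$ in row $i$ with $|x|\le\ell$ adds $\mu_ix+O(a^2\ell^2)$ to $\log\Lambda_j$. Given also $J_b$, the sum of the terms $\mu_ix$ over the first $m$ reads is a Gaussian martingale of total variance at most $4\ell^{-3}$, plus a drift of at most $4\ell^{-3}$. The remainders add up to $O(\ell^{-3})$. So, with overwhelming probability, $|\log\Lambda_j|\le1$ for all fresh columns at all times.

Call a read in block $b$ \emph{regular} if its column is fresh, at least $N/2$ columns of the block are fresh, and all of these have $|\log\Lambda_j|\le1$. Regularity is determined before the read. A regular read falls in column $J_b$ with conditional probability at most $2e^2/N\le15/N$.

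Let $n_b$ be the number of reads in block $b$. If fewer than $N/2$ columns ever remain fresh, then $m\le2n_b/N$. Hence
\[
\E(q_b\wedge m)\le17\,\E n_b/N+O(mp^{-10}).
\]
Sum over $b$, using $\sum_bn_b\le kp$ and $N\ge p/(2s)$.
\end{proof}

Call an algorithm \emph{frugal} if it sees $y$, reads entries of $\xi$ directly, and always keeps $\sum_b(q_b\wedge m)\le Q$. Its \emph{transcript} consists of $y$, its coins and its answers. A frugal algorithm can simulate one that reads $kp$ entries of $X$: it generates $J$ and the other columns itself, and stops before exceeding its limit. By Lemma \ref{lem:hide}, it stops early with probability at most $35/\ell$.

A read is \emph{early} if it is among the first $m$ in its column, and \emph{late} otherwise. Let $F=\{b:q_b\ge m\}$. A frugal algorithm makes at most $Q$ early reads, all its late reads are in $F$, and $|F|\le f$.

We will use the following testing argument twice. Take two choices of $\kappa$ and of a prior on $w$. Suppose that the two transcript laws of every frugal algorithm are at total variation distance $o(1)$. Suppose also that under each choice $\sigma^2$ lies with probability at least $0.98$ in an interval, and that the two intervals are at distance at least $\gamma$. Then
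\begin{equation}\label{eq:test}
\err(k)\ge\gamma/2.
\end{equation}
Otherwise, since $\sigma^2\le1$, we would obtain a frugal test with both error probabilities at most $0.12+o(1)$.

\subsection{Proof of Theorem \ref{thm:lower}: The First Term}\label{sec:first}

We show that
\begin{equation}\label{eq:first}
\err(k)\ge25\,\psi_1(k)/\ell^9.
\end{equation}
Take $\kappa=1$, $m=\lceil(k\vee s)\ell^2\rceil$ and $\epsilon=100/\sqrt{k\wedge s}$. Then $f\le(k\wedge s)/\ell$. For $\mu\in\{1-\epsilon,1,1+\epsilon\}$, let $\nu_\mu$ be the density of $\N(\mu\sqrt\tau\mathbf 1,\tau I)$ conditioned on the overwhelming event $w\in[-a,a]^s$. Let $P_\mu$ be the resulting transcript law of a frugal algorithm. We compare $\mu=1$ with $\mu=1+\epsilon$.

\paragraph{Separation.}
Before the conditioning, $\|w\|^2/\tau$ has mean $s(1+\mu^2)$ and variance $s(2+4\mu^2)$. The two means differ by $s\epsilon(2+\epsilon)$, which is at least $40$ times either standard deviation. Since $\sigma^2=1-\|w\|^2$, Chebyshev's inequality allows
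\[
\gamma=\tau s\epsilon\ge50\,\psi_1(k)/\ell^9.
\]

\paragraph{A change of variables.}
Let $A_i$ be the final set of entries read in row $i$. When $\kappa=1$, the row $\xi_i$ is standard Gaussian, and $y_i$ is $\langle\xi_i,w\rangle$ plus independent noise. So, up to a factor free of $w$, the likelihood of the transcript is
\[
\mathcal L(w)=\prod_i(1-t_i)^{-1/2}\exp\Big(-\frac{e_i^2}{2(1-t_i)}\Big),\qquad t_i=\|w_{A_i}\|^2,\quad e_i=y_i-\sum_{b\in A_i}\xi_{ib}w_b.
\]
We shift only the coefficients of the lightly read columns. Put $h=\sqrt\tau\,\mathbf 1_{F^c}$ and
\[
R_\pm=\frac{\nu_{1\pm\epsilon}(w\pm\epsilon h)\,\mathcal L(w\pm\epsilon h)}{\nu_1(w)\,\mathcal L(w)},
\]
with $R_\pm=0$ if the shifted point leaves the cube. For a fixed transcript, $h$ is constant. Translation invariance of Lebesgue measure therefore gives, for every event $\mathcal A$ of transcripts,
\begin{equation}\label{eq:transport}
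\E_1[R_\pm\mathbf 1_{\mathcal A}]\le P_{1\pm\epsilon}(\mathcal A).
\end{equation}
Here $\E_1$ averages over $w\sim\nu_1$ and the transcript.

We claim that $R_+R_-\ge1-o(1)$ with probability $1-o(1)$. Given the claim, \eqref{eq:transport} yields
\[
\E_1\big(\sqrt{R_+}-\sqrt{R_-}\big)^2\le2-2\E_1\sqrt{R_+R_-}=o(1).
\]
Together with the claim, this shows that $R_+\ge1-o(1)$ with probability $1-o(1)$. By \eqref{eq:transport} again, $P_{1+\epsilon}(\mathcal A)\ge P_1(\mathcal A)-o(1)$ for all $\mathcal A$. Then \eqref{eq:test} gives \eqref{eq:first}.

\paragraph{Proof of the claim.}
We may assume \eqref{eq:good} and $\|w\|_\infty\le a/2$. Then $|e_i|\le2\ell$, and $w+zh$ stays in the cube for $|z|\le\epsilon\le100$. The priors contribute $-\epsilon^2|F|+o(1)$ to $\log(R_+R_-)$.

Put $u_i=|A_i\setminus F|$ and $H_i=\sum_{b\in A_i}\xi_{ib}h_b$. Along the line $w+zh$, the residual $e_i$ becomes $e_i-zH_i$. The first two derivatives of $t_i$ are bounded in absolute value by $2a^2u_i\le1$. Since $\sum_iu_i\le Q$, differentiating twice gives
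\[
\sup_{|z|\le\epsilon}\Big|\frac{d^2}{dz^2}\log\mathcal L(w+zh)\Big|\le C\sum_i\big(H_i^2+a^2u_i\ell^2\big)\le C\sum_iH_i^2+Ca^2Q\ell^2.
\]
Write each entry read as its conditional mean in \eqref{eq:seq} plus a centered Gaussian. The means contribute at most $\sqrt\tau\cdot2a\ell u_i=2a^2u_i$ to $|H_i|$, and the squares of these contributions sum to at most $a^2Q$.

For the centered parts, first replace $F$ by a fixed set of size at most $f$. Apply Proposition \ref{prop:mart}(ii) with $\bar v=\tau s$ and $x=(f+1)\ell$. There are at most $e^{f\ell}$ such sets, so with probability $1-1/p$ the bound holds for all of them, and in particular for $F$. Thus
\[
\sum_iH_i^2\le C\big(a^2Q+\tau s(f+1)\ell\big).
\]
Finally, $a^2Q=f\ell^{-5}$ and $\tau s\le\ell^{-7}$. Hence $|\log(R_+R_-)|\le C\epsilon^2(f+\ell^{-6})+o(1)=o(1)$, as claimed.

\subsection{Proof of Theorem \ref{thm:lower}: The Second Term}

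In view of \eqref{eq:first}, it remains to show that $\err(k)\ge2\psi_2(k)/\ell^{20}$ for $k\le\sqrt n$. Since $\err$ is nonincreasing and $\psi_2$ is constant on $[1,\sqrt s]$, we may assume $\sqrt s\le k\le\sqrt n$. Then $\psi_2(k)=s/(k\sqrt n)$. If $s\le\ell^{11}\sqrt n$, the bound follows from \eqref{eq:first} and $\psi_1(k)\ge1/k$. So we also assume $s>\ell^{11}\sqrt n$.

Take $m=\lceil k\sqrt s\,\ell^2\rceil$, $\epsilon=k/\sqrt n$ and $\rho=\tau s$. By \eqref{eq:param},
\[
f\le\frac{\sqrt s}\ell\le k,\qquad a^4\le\frac1{k^2s\ell^{14}},\qquad\frac{\sqrt s}{2k\ell^9}\le\rho\le\frac{\sqrt s}{k\ell^9}.
\]
The two hypotheses have $\kappa=1$ and $\kappa=1-\epsilon$. In both, $(1-\kappa)\|w\|^2\le\epsilon sa^2\le\sqrt{s/n}$, as required. For each $\kappa$ we construct a prior under which the transcript is close to a law that does not depend on $\kappa$.

\paragraph{Step 1: the prior.}
Let $\omega=2\kappa\rho/(1-2\kappa\rho)\le4\ell^{-9}$. For $G\in\R^{s\times s}$, define
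\[
\Gamma=(\zeta I+\omega G^TG/s)^{-1}.
\]
Choose $\zeta\in[1-\omega,1]$ so that $\E\tr\Gamma=s$ when $G$ is standard Gaussian. This is possible by continuity: the expectation is at most $s$ at $\zeta=1$, and at least $s$ at $\zeta=1-\omega$ by Jensen's inequality. Rotation invariance then gives $\E\Gamma=I$.

Draw $(G,v)\in\R^{s\times s}\times\R^s$ from the density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(-\frac12\|G\|_F^2-\frac\zeta2\|v\|^2-\frac\omega{2s}\|Gv\|^2\Big),
\end{equation}
and put $w=\sqrt\tau\,v$. Both conditional laws are Gaussian. Given $G$, we have $v\sim\N(0,\Gamma)$. Given $v$, the rows of $G$ are independent with law
\[
\N(0,I-2\kappa'ww^T),\qquad\kappa'=\kappa\,\frac{1+\omega}{1+\omega\|v\|^2/s}.
\]

We claim that the marginal law of $G$ is within total variation $o(1)$ of the standard Gaussian, and that with probability $1-o(1)$,
\begin{equation}\label{eq:prior}
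\max_{b,b'}|(\Gamma-I)_{bb'}|\le s^{-1/2},\qquad\|v\|_\infty\le\ell,\qquad\big|\|v\|^2-s\big|\le\ell\sqrt s.
\end{equation}
This is clear if $\omega=0$. Otherwise, the singular value decomposition gives $\|\Gamma\|\le2$ and $\|G\Gamma\|\le\sqrt{s/\omega}$. The function $\Phi=\frac12\log\det\Gamma$ has gradient $-\omega G\Gamma/s$, so it is $\sqrt\omega$-Lipschitz. The density of $G$ relative to the standard Gaussian is $e^\Phi/\E e^\Phi$. By Proposition \ref{prop:conc} and Jensen's inequality, its second moment is at most $e^{2\omega}$. This proves the first assertion.

Next, $d\Gamma=-\frac\omega s\Gamma(dG^TG+G^TdG)\Gamma$, so each entry of $\Gamma$ is $4\sqrt{\omega/s}$-Lipschitz. For standard Gaussian $G$, the first bound in \eqref{eq:prior} therefore fails with probability at most $2s^2e^{-1/(32\omega)}=o(1)$. When it holds, $\|v\|^2$ has conditional mean within $\sqrt s$ of $s$ and variance at most $8s$, and each $v_b$ has variance at most $2$. This proves \eqref{eq:prior}.

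Our prior is the law of $w$ conditioned on the last two bounds in \eqref{eq:prior}. On its support,
\[
w\in[-a,a]^s,\qquad\big|\|w\|^2-\rho\big|\le\rho\ell/\sqrt s,\qquad|\kappa'-\kappa|\le s^{-1/2}.
\]

\paragraph{Step 2: splitting the rows.}
Fix such a $w$, a response $y$ and a frugal algorithm. As the reads in each row are made, divide them into three groups. Group $0$ contains the first $u_*=\lceil k\ell\rceil$ early reads of the row. Group $1$ contains its other early reads. Group $2$ contains its late reads.

Define a modified process as follows. A read in group $g$ is answered according to \eqref{eq:seq}, but using only the previous reads from the same row and group, and with $\kappa$ replaced by $\kappa_g$, where
\[
(\kappa_0,\kappa_1,\kappa_2)=(0,\kappa',1).
\]
Let $P'$ and $P$ be the transcript laws of the modified and true processes. We show that $\mathrm{KL}(P'\|P)=o(1)$.

Write $t^g,T^g,\chi^g$ for the quantities in \eqref{eq:seq} computed within group $g$. Then $t=\sum_gt^g$, $T=\sum_gT^g$, and
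\[
|\chi-\chi^g|\le C\big(|\kappa-\kappa_g|+t-t^g\big).
\]
For a read in group $g$, the two conditional means differ by $w_b(\chi T-\chi^gT^g)$, and the two variances differ by $w_b^2(\chi-\chi^g)$. Both variances lie in $[1/2,1]$. So the divergence for this read is at most
\begin{equation}\label{eq:step}
Ca^2\Big[(T-T^g)^2+(\chi-\chi^g)^2\big((T^g)^2+a^2\big)\Big].
\end{equation}

Let $Z\ge1$ be the least number such that $(T^g)^2\le Za^2u$ after $u$ reads in group $g$, for every row, group and $u$. Under $P'$, each $T^g/(1-\kappa_gt^g)$ is a Gaussian martingale. Proposition \ref{prop:mart}(i) and a union bound over at most $3ns$ cases give $\E_{P'}Z\le C\ell$.

Let $u_i^g$ be the final size of group $g$ in row $i$, and let $u_i=\sum_gu_i^g$. We have $t-t^g\le a^2(u_i-u_i^g)$ and $a^2u_i\le1$. So \eqref{eq:step} is at most
\[
CZa^4\big[(u_i-u_i^g)+(\kappa-\kappa_g)^2u_i^g\big].
\]
Now sum over all reads. The group sizes satisfy $u_i^0\le u_*$, $u_i^1\le s$, $u_i^2\le f$ and $\sum_i(u_i^0+u_i^1)\le Q$. Therefore
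\begin{align*}
\sum_{i,g}u_i^g(u_i-u_i^g)&\le2(u_*+f)Q,\\
\sum_{i,g}(\kappa-\kappa_g)^2(u_i^g)^2&\le u_*Q+Q+\epsilon^2nf^2.
\end{align*}
Both right sides are $O(k^2s\ell^2)$. By the chain rule,
\[
\mathrm{KL}(P'\|P)\le C\ell\cdot a^4k^2s\ell^2=O(\ell^{-11}).
\]

\paragraph{Step 3: simulation.}
The modified process can be run by a simulator that knows $y$ and $G$ and queries coordinates of $v$. It answers a read of entry $(i,b)$ as follows.
\begin{itemize}
\item In group $0$, it returns $y_iw_b+\N(0,1)$.
\item In group $1$, it returns $G_{\iota b}/\sqrt2+y_iw_b+\N(0,1/2)$. Here $\iota$ is a previously unused row of $G$, assigned to row $i$ at its first read in group $1$. At most $Q/u_*\le s$ rows need an assignment.
\item In group $2$, it queries $v_b$ exactly and samples from \eqref{eq:seq} with $\kappa_2=1$. This involves only coordinates that have been queried exactly.
\end{itemize}
Given $w$, an unused row of $G$ is independent of the past. So the answers in group $1$ of row $i$ are coordinates of an independent $\N(y_iw,I-\kappa'ww^T)$ vector, as required. The simulator aborts if $\|y\|_\infty>\ell$, or if an exact query returns $|v_b|>\ell$. Its rules do not involve $\kappa$.

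An early read requires one noisy observation of $v_b$, with inverse variance at most $2\tau y_i^2\le2a^2$. Exact queries are confined to $F$. In the notation of Proposition \ref{prop:gauss}, this gives
\[
\sum_bd_b\le2a^2Q+f\le2\sqrt s/\ell.
\]

We can now conclude. By Steps 1 and 2 and Pinsker's inequality, the true transcript is within total variation $o(1)$ of the simulator's output on $(G,v)$ drawn from \eqref{eq:joint}. Condition on $y$ and on a matrix $G$ satisfying the first bound in \eqref{eq:prior}. By Proposition \ref{prop:gauss}, replacing $v\sim\N(0,\Gamma)$ with $v\sim\N(0,I)$ costs $O(1/\ell)$ in divergence. Replacing $G$ with a standard Gaussian matrix then costs $o(1)$ in total variation. The resulting law does not depend on $\kappa$. So the transcript laws under the two hypotheses are within $o(1)$ of each other.

\paragraph{Step 4: separation.}
The variance in \eqref{eq:sigma} is a $1$-Lipschitz function of $\|w\|^2$. At $\|w\|^2=\rho$, its values under the two hypotheses differ by $\epsilon\rho^2/(1+\epsilon\rho)\ge\epsilon\rho^2/2$. Since $s>\ell^{11}\sqrt n$,
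\[
\epsilon\rho\ge\frac{\sqrt{s/n}}{2\ell^9}\ge\frac{\ell^2}{2\sqrt s}.
\]
So the fluctuation $\rho\ell/\sqrt s$ of $\|w\|^2$ is $o(\epsilon\rho^2)$. We may therefore apply \eqref{eq:test} with
\[
\gamma=\frac{\epsilon\rho^2}4\ge\frac{\psi_2(k)}{16\,\ell^{18}}.
\]
This completes the proof of Theorem \ref{thm:lower}. \qed

\subsection{Proofs of Corollary \ref{cor:lower} and Proposition \ref{prop:reg}}

For the corollary, let $r_0=n^{-1/2}\vee(s/n)\ge r/(2\ell)$ and $k=k_*/\ell^{44}$. Then $k\ge\sqrt n/\ell^{44}\ge1$. If $s\le n^{3/4}$, then $\psi_1(k_*)=r_0$, and so $\psi_1(k)\ge\ell^{22}r_0$. If $s>n^{3/4}$, then $\psi_2(k)=r_0(\sqrt{n/s}\wedge\ell^{44})\ge\ell^{22}r_0$. In both cases Theorem \ref{thm:lower} gives $\err(k)\ge\ell^2r_0\ge r\ell/2$.

For the proposition, use the instances of Section \ref{sec:hard} with $\kappa=1$, with $m$ as in Section \ref{sec:first}, and with $w$ uniform on $\{-a,a\}^s$. The frugal simulation guesses the sign of $w_b$ to be that of $\widehat\beta_{J_b}$.

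Fix $b$, and condition on $y$, the other coordinates of $w$, and the other columns of $\xi$. The sign of $w_b$ remains uniform. By \eqref{eq:seq}, column $b$ has independent entries $\N(\pm\mu_i,v)$ according to this sign, and $\max_i|\mu_i|\le2a\ell$ with overwhelming probability. The divergence between the two signs over the first $m$ reads is $O(ma^2\ell^2)=o(1)$. So the guess is correct with probability at most $1/2+o(1)+\P[b\in F]$.

Since $|F|\le s/\ell$, the expected number of correct guesses is at most $(1/2+o(1))s$. By Markov's inequality, at least $s/4$ guesses are wrong with probability at least $1/3-o(1)$. Except on an event of probability $o(1)$, the simulation is exact and the triple lies in $\mathcal C$. When all of this happens,
\[
\|\widehat\beta-\beta\|^2\ge\frac{nsa^2}4\ge\frac{\sigma^2sn}{8(k\vee s)\ell^7}.
\]
By averaging, this inequality holds with probability at least $1/4$ for some fixed triple in $\mathcal C$. \qed

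\end{document}
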